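\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathsf{[K]}}
\newcommand{\B}{\mathsf{[B]}}
\newcommand{\U}{\mathsf{[U]}}
\newcommand{\Op}{\mathsf{[O]}}
\newcommand{\DK}{\langle\mathsf{K}\rangle}
\newcommand{\TBM}{[\mathsf{tB}^\mathtt{MS}]}
\newcommand{\TBMF}{[\mathsf{tB}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\KM}{[\mathsf{K}^\mathtt{MS}]}
\newcommand{\KMF}{[\mathsf{K}^\mathtt{MS}_\mathtt{FS}]}
\newcommand{\FO}{\LL(\exists)}
\newcommand{\FS}{\LL_\mathtt{FS}}
\newcommand{\att}{\mathit{att}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
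\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Knowledge-wh and Expressive Completeness:\\ What One False Belief Can Define}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang (2023) formalized four accounts of knowledge-wh as bundled operators: mention-some knowledge and mention-some true belief, each with or without false belief sensitivity (FS). We ask which other accounts these four can define. We work with one agent on strongly convergent $S4.2$-models with constant domains. Definitions may use propositional knowledge and idle free variables. A \emph{bundle} is a Boolean combination of formulas $\exists x\,\alpha(\phi)$, with $\alpha$ a propositional modal formula, and an \emph{account} is a bundle that agrees with mention-some knowledge on $S5$-models. There are infinitely many accounts of pairwise different expressive power. Nevertheless, either FS operator defines every account, mention-some true belief defines every monotone account, and mention-some knowledge defines every monotone and positively introspective account. For each of the four operators we give an exact, decidable criterion for the bundles it defines. We also characterize the FS language within first-order modal logic by a preservation theorem, and prove a dichotomy: a bundle added to this language either adds nothing, or makes ``the agent knows that $\chi$'' expressible for every first-order modal formula $\chi$.
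\end{abstract}

\section{Introduction}

What does it take to know where to buy a newspaper? On the mention-some (MS) account, there must be a place of which one knows that it sells newspapers. Some authors hold that a true belief about such a place may be enough \cite{Carter,Cath}. Others require false belief sensitivity (FS) as well, because of cases like the following one, which is due to George \cite{George}.

\begin{example}\label{alice}
Of two stores, only the first sells newspapers. Alice knows that the first does, and wrongly believes that the second does too. Many speakers deny that she knows where to buy a newspaper.
\end{example}

Yang \cite{Yang} turned these positions into four bundled operators, of which $\KM$ goes back to Wang \cite{Wang}:
\[
\begin{array}{ll}
\TBM^x\phi:=\exists x(\B\phi\wedge\phi), &
\TBMF^x\phi:=\exists x(\B\phi\wedge\phi)\wedge\forall x(\B\phi\to\phi),\\[2pt]
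\KM^x\phi:=\exists x\K\phi, &
\KMF^x\phi:=\exists x\K\phi\wedge\forall x(\B\phi\to\phi).
\end{array}
\]
That paper axiomatizes the four logics over $S4.2$-models and compares them. Only $\KM$ is positively introspective, and only $\KM$ and $\TBM$ are monotone. On the other hand, the agent believes that all four behave like MS-knowledge, and she is always \emph{confident} about them: she believes that she has the knowledge-wh in question, or believes that she lacks it.

The four operators were chosen to fit particular examples, and a new example could suggest a fifth. One might, for instance, let lucky true beliefs spoil knowledge-wh in the way false beliefs do. This raises a question. \emph{Would a new account need a new language, or can the four operators already define it?}

Bundled languages are designed to be weak, so one expects to need new languages. The next example shows why this expectation fails.

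\begin{example}\label{sunday}
Bob wrongly believes that today is Sunday. Let $\phi(x)$ say that today is Sunday or store $x$ sells newspapers. Bob believes $\phi(x)$ of every store. Hence $\TBM^x\phi$ says just that some store sells newspapers, and $\TBMF^x\phi$ says just that every store does, although Bob may have no opinion about any store.
\end{example}

Thus one false belief releases the quantifier from the bundle. The agent need not have any false belief, but FS can test for the relevant ones. The sentence saying that the test is passed is always believed, so if the test fails, that sentence is itself a false belief which we can use.

Starting from this, we prove the following results for one agent on Yang's models. Bundles, accounts and definability are understood as in the abstract, and are defined formally in Section \ref{lang}.
\begin{itemize}
\item Either FS operator defines exactly the confident bundles. There are also exact criteria for $\TBM$ and $\KM$, and all the criteria are decidable (Theorem \ref{criteria}).
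\item The formulas expressible with $\TBMF$ are characterized by two invariance conditions (Theorem \ref{preservation}). Adding any non-confident bundle makes every confident first-order modal formula expressible (Theorem \ref{dichotomy}).
\item The four languages form a chain with exactly three levels (Theorem \ref{chain}). Each operator defines every account that has those of the two properties, monotonicity and positive introspection, which it has itself (Theorem \ref{universal}).
\end{itemize}

The closest earlier results on expressivity are in \cite{Wang} and \cite{DY}. Wang proves a van Benthem theorem for $\exists x\Box$ over arbitrary increasing-domain models, and shows that $\Box\exists xPx$ is not expressible there. Ding and Yang give bisimulations and a Hennessy--Milner theorem for arbitrary \emph{propositional} bundles. The studies \cite{PRW,LPRW} mainly concern decidability, for bundles consisting of one quantifier and one modality. As far as we know, the relative expressive power of Yang's operators has not been studied, nor has the class of bundles definable from any of them.\footnote{Recovering a connective from a bundle, given a suitable witness formula, is the idea of \emph{almost definability} of Fan, Wang and van Ditmarsch \cite{FWD}. Fan \cite{Fan} applies it to propositional false belief. Lemma \ref{unbundle}(i) is a quantifier version of that idea, and Lemma \ref{unbundle}(ii) removes the need for a given witness. The proof of Theorem \ref{preservation} follows the usual saturation strategy for van Benthem's theorem \cite{BRV}. An earlier preservation theorem in a related spirit is Fine's characterization of the \emph{de dicto} sentences of quantified $S5$ \cite{Fine}.}

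\section{Models and final clusters}

Fix a countable set of predicates, containing a unary predicate $P$. There are no constants or function symbols. In examples, predicates that are not mentioned are empty.

The models of \cite{Yang} are reflexive, transitive and strongly convergent: for every world, some world is accessible from all its successors. Since truth is invariant under generated submodels, the following definition loses nothing.

\begin{definition}
A \emph{model} is a tuple $\M=(W,D,R,\rho)$, where $D\neq\emptyset$, $R$ is a reflexive and transitive relation on $W$, $\rho$ interprets the predicates over $D$ at each world, and the \emph{final cluster}
\[F=\{u\in W\mid vRu\text{ for all }v\in W\}\]
is nonempty. It is an \emph{$S5$-model} if $W=F$.
\end{definition}

The successors of a final world are exactly the final worlds, so $F$ carries a generated submodel which is an $S5$-model. We freely use standard facts about generated submodels, bounded morphisms and bisimulations \cite{BRV}. In particular, a bounded morphism that leaves the domain fixed and preserves the interpretation of the predicates preserves all first-order modal formulas.

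\section{Languages and bundles}\label{lang}

\begin{definition}
The first-order modal language $\FO$ is given by
\[\phi::=\top\mid Q(y_1,\dots,y_n)\mid\neg\phi\mid\phi\wedge\phi\mid\K\phi\mid\exists x\phi,\]
with the usual constant-domain semantics. We put $\DK\phi:=\neg\K\neg\phi$, $\B\phi:=\DK\K\phi$ and $\U\phi:=\neg\B\phi\wedge\neg\B\neg\phi$.
\end{definition}

Identity atoms $x\approx y$ may be added to all our languages at once. Every result holds both with and without them.

As in \cite{Stalnaker}, $\B\phi$ holds iff $\phi$ holds throughout $F$. We read $\U\phi$ as ``$\phi$ is undecided''. A formula is \emph{rigid} if its truth value never depends on the world, as is the case for $\B\phi$. It is \emph{confident} if $\B\phi\vee\B\neg\phi$ is valid, that is, if its truth value is always constant on $F$. The confident formulas include the rigid formulas and all formulas $\K\phi$, and are closed under Boolean connectives and quantifiers.

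\begin{definition}
A \emph{bundle} is an operator $\Op$ such that $\Op^x\phi$ is a fixed Boolean combination of formulas $\exists x\,\alpha_i(\phi)$, where the $\alpha_i(p)$ are propositional modal formulas in one letter $p$. The language $\LL(\Op)$ is $\FO$ with $\Op^x$ in place of $\exists x$, and is regarded as a fragment of $\FO$. We use the same notation for several bundles, and write $\FS$ for $\LL(\TBMF)$.
\end{definition}

This includes all the single-agent operators $\exists x\,\alpha(\phi)\wedge\forall x\,\beta(\phi)$ proposed at the end of \cite{Yang}. There is no bound on modal depth.

\begin{definition}
A formula is \emph{expressible} in a language if it is equivalent, at all worlds and assignments, to a formula of that language. The latter may have additional (idle) free variables. A bundle $\Op$ is \emph{definable} from $\Op'$ if $\Op^xPx$ is expressible in $\LL(\Op')$.
\end{definition}

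In this case, substituting for $P$ (after renaming variables) shows that every $\LL(\Op)$-formula is expressible in $\LL(\Op')$. We then write $\LL(\Op)\preceq\LL(\Op')$, and use $\prec$ and $\equiv$ accordingly.

\begin{definition}
A bundle $\Op$ is
\begin{itemize}
\item \emph{confident} if $\Op^xPx$ is confident;
\item \emph{monotone} if enlarging the extension of $P$, at any worlds, preserves the truth of $\Op^xPx$;
\item \emph{introspective} if $\Op^xPx\to\K\Op^xPx$ is valid;
\item an \emph{account} if $\B(\Op^xPx\leftrightarrow\exists x\K Px)$ is valid, that is, if $\Op$ agrees with $\KM$ on $S5$-models.
\end{itemize}
\end{definition}

These are the semantic forms of the properties examined in \cite[Section 5]{Yang}. Every account is confident, and the four operators are accounts.

\section{The expressive power}

First, we make Example \ref{sunday} precise.

\begin{lemma}[Unbundling]\label{unbundle}
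Let $\phi$ be an $\FO$-formula.
\begin{itemize}
\item[(i)] If $x$ is not free in $\theta$, then wherever $\B\theta\wedge\neg\theta$ holds, so do
\[\exists x\phi\leftrightarrow\TBM^x(\theta\vee\phi)\qquad\text{and}\qquad\forall x\phi\leftrightarrow\TBMF^x(\theta\vee\phi).\]
\item[(ii)] If $\phi$ is confident and $\theta:=\TBMF^x(\phi\leftrightarrow\B\phi)$, then the following is valid:
\[\exists x\phi\leftrightarrow\big((\theta\wedge\TBMF^x\B\phi)\vee\neg\TBMF^x(\theta\vee\neg\phi)\big).\]
\end{itemize}
\end{lemma}

\begin{proof}
Whenever $\forall x\B\psi$ holds, $\TBM^x\psi$ says $\exists x\psi$ and $\TBMF^x\psi$ says $\forall x\psi$. This gives (i).

In (ii), confidence makes $\phi\leftrightarrow\B\phi$ true on $F$ for every value of $x$. So $\theta$ says $\forall x(\phi\leftrightarrow\B\phi)$, and $\B\theta$ is valid. Since $\TBMF^x\B\phi$ says $\exists x\B\phi$, the first disjunct says $\theta\wedge\exists x\phi$. The second says $\neg\forall x(\theta\vee\neg\phi)$, that is, $\neg\theta\wedge\exists x\phi$.
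\end{proof}

So in $\FS$, and in its extensions by other bundles, we may quantify over confident formulas without adding free variables. Conversely, $\B\phi\wedge\phi$ and $\B\phi\to\phi$ are always confident. Hence \emph{$\FS$ is equivalent to the fragment of $\FO$ in which quantifiers are applied only to confident formulas}.

\begin{proposition}\label{inclusions}
$\LL(\KM)\preceq\LL(\TBM)\preceq\FS\equiv\LL(\KMF)$.
\end{proposition}

\begin{proof}
$\KM^x\phi$ is equivalent to $\TBM^x\K\phi$. The operators $\TBM$ and $\KMF$ quantify only over confident formulas, so both are definable from $\TBMF$.

Finally, let $\psi(x):=\B Px\to Px$. Then
\[\TBMF^xPx\leftrightarrow\big(\KMF^x\B Px\wedge\psi(y)\wedge\KMF^x(\psi(y)\to\psi(x))\big)\]
is valid. Indeed, the first conjunct says $\exists x\B Px$. The formula $\psi(y)\to\psi(x)$ is known when $x$ has the value of $y$, and believed for every $x$. So the last conjunct says $\psi(y)\to\forall x\psi(x)$, and the right side says $\exists x\B Px\wedge\forall x\psi(x)$.
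\end{proof}

Next, we determine which bundles each operator defines. Let
\[\eta:=(\exists x\B Px\to\exists x\K Px)\wedge(\exists x\B\neg Px\to\exists x\K\neg Px).\]

\begin{theorem}\label{criteria}
Let $\Op$ be a bundle.
\begin{itemize}
\item[(i)] $\Op$ is definable from $\TBMF$ (equivalently, from $\KMF$) iff it is confident.
\item[(ii)] $\Op$ is definable from $\TBM$ iff $\eta\to(\Op^xPx\leftrightarrow\B\Op^xPx)$ is valid.
\item[(iii)] $\Op$ is definable from $\KM$ iff $\Op^xPx$ is equivalent to a Boolean combination of formulas $\exists x\K\alpha(Px)$, with $\alpha(p)$ propositional modal.
\end{itemize}
Each of these conditions is decidable.
\end{theorem}

The proof is in Appendix \ref{app-criteria}. The definitions in (i) and (ii) split into two cases: either a certain sentence is a false belief and Lemma \ref{unbundle} applies, or the agent's belief about $\Op^xPx$ is correct. For necessity in (ii) and (iii), we build models in which some objects are hidden from the weaker languages.

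We now pass from bundles to arbitrary formulas. Call a Boolean combination of atoms a \emph{Boolean formula}. A \emph{diagram} of $\M$ is any interpretation of all the predicates over $D$. In particular, each world has a diagram.

\begin{definition}
A diagram is \emph{credible} if it satisfies every Boolean formula, with parameters from $D$, that holds throughout $F$. A world is \emph{sound} if it satisfies $\forall\bar y(\B\pi\to\K\pi)$ for every Boolean formula $\pi(\bar y)$.

The \emph{completion} $\M^c$ has domain $D$. Its worlds are the unsound worlds of $\M$, with their old relation and interpretation, together with all credible diagrams, which form its final cluster. We let $w^c$ be $w$ if $w$ is unsound, and the diagram of $w$ otherwise.
\end{definition}

Final worlds are sound, successors of sound worlds are sound, and sound worlds have credible diagrams.

\begin{theorem}\label{preservation}
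Let $\chi$ be an $\FO$-formula with free variables among $\bar x$. Then $\chi$ is equivalent to an $\FS$-formula with free variables among $\bar x$ iff both of the following hold:
\begin{itemize}
\item[(a)] $\M,w\vDash\chi(\bar a)$ iff $\M^c,w^c\vDash\chi(\bar a)$, for all $\M$, $w$ and $\bar a$;
\item[(b)] in any $S5$-model, two worlds that agree on all atoms with arguments among $\bar a$ agree on $\chi(\bar a)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app-preservation}.

\begin{corollary}\label{prenex}
Every confident prenex formula of $\FO$ is expressible in $\FS$. The confident formula $\K\exists xPx$ is not.
\end{corollary}

\begin{proof}
Quantifier-free formulas belong to $\FS$, so they satisfy (a). Prefixing quantifiers preserves (a), since completion keeps the domain. Confidence implies (b).

For the second claim, take an $S5$-model with infinite domain whose worlds interpret $P$ as all the nonempty sets. The diagram in which $P$ is empty is credible. So $\K\exists xPx$ violates (a), whichever $\bar x$ we choose.
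\end{proof}

Thus FS cannot in general express \emph{de dicto} knowledge. One might hope to add such knowledge to $\FS$ gradually, through stronger and stronger bundles. This is impossible.

\begin{theorem}\label{dichotomy}
For every bundle $\Op$, exactly one of the following holds:
\begin{itemize}
\item[(i)] $\Op$ is confident, and $\LL(\TBMF,\Op)\equiv\FS$;
\item[(ii)] $\Op$ is not confident, and $\LL(\TBMF,\Op)$ expresses every confident $\FO$-formula, in particular $\K\chi$ for every $\chi\in\FO$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app-dichotomy}.

\begin{remark}
The mention-all readings listed in \cite[Section 6]{Yang} fall on both sides. The strongly exhaustive reading $\forall x(\K\phi\vee\K\neg\phi)$ is confident, so either FS operator defines it. The weakly exhaustive reading $\forall x(\phi\to\K\phi)$ is not confident, and neither is its conjunction with $\forall x(\B\phi\to\phi)$. To see this, take an $S5$-model with a single object, for which $\phi$ is undecided.
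\end{remark}

\section{Comparisons}

We now return to the accounts of knowledge-wh.

\subsection{Differences}

\begin{theorem}\label{chain}
$\LL(\KM)\prec\LL(\TBM)\prec\LL(\KMF)\equiv\LL(\TBMF)\prec\FO$.
\end{theorem}

\begin{proof}
By Proposition \ref{inclusions} and Corollary \ref{prenex}, only the strictness of the first two inclusions remains.

Take a cluster $\{w,w'\}$ below a final world $u$, with $D=\{a,b\}$. Let $P$ be $\{b\}$ at $w$ and $u$, and empty at $w'$. Assign $a$ to every variable. Then $w$ and $w'$ agree on atoms. They have the same successors, so they agree on all of $\LL(\KM)$. But $\TBM^xPx$ holds at $w$ and fails at $w'$.

Next, model Example \ref{alice} by a world $w$ below a final world $u$, with $D=\{a,b\}$, $P=\{a\}$ at $w$ and $P=D$ at $u$. At $w$, both $\eta$ and $\B\TBMF^xPx$ hold, while $\TBMF^xPx$ fails. Apply Theorem \ref{criteria}(ii).
\end{proof}

So the choice between knowledge and true belief affects expressive power without FS, but not with FS.

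\begin{remark}
The idle variable in Proposition \ref{inclusions} is necessary. Delete $a$ from the first model above. Over a one-element domain $\KMF^x\phi$ says $\K\phi$, so no \emph{sentence} of $\LL(\KMF)$ separates $w$ from $w'$. The sentence $\TBMF^xPx$ does.
\end{remark}

The three levels do not exhaust the accounts.

\begin{proposition}\label{infinite}
There are infinitely many accounts of the form $\exists x\K\phi\wedge\forall x\,\beta(\phi)$ with pairwise different expressive power.
\end{proposition}

The proof is in Appendix \ref{app-accounts}.

\subsection{Commonalities}

What the four operators share is that each is a most expressive member of a natural class of accounts.

\begin{theorem}\label{universal}
\leavevmode
\begin{itemize}
\item[(i)] Every account is definable from $\TBMF$, and from $\KMF$.
\item[(ii)] Every monotone account is definable from $\TBM$.
\item[(iii)] Every monotone and introspective account is definable from $\KM$.
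\end{itemize}
\end{theorem}

\begin{proof}
Item (i) follows from Theorem \ref{criteria}(i). Item (iii) is proved in Appendix \ref{app-accounts}. For (ii), we first show that a monotone account $\Op$ validates
\begin{equation}\label{sandwich}
\exists x\K Px\to\Op^xPx\qquad\text{and}\qquad\Op^xPx\to\exists x\B Px.
\end{equation}
We may assume that all predicates other than $P$ are empty.

Suppose $\K Pa$ holds at $w$. In the submodel generated by $w$, shrink $P$ to $\{a\}$ at every world. The result has a bounded morphism onto a one-world model, where $\Op^xPx$ holds because $\Op$ is an account. By monotonicity, $\Op^xPx$ held at $w$ before the shrinking.

Suppose $\Op^xPx$ holds at $w$, but $\exists x\B Px$ fails. Add to $F$ a duplicate $u^*$ of a final world, which changes no truth value. Then enlarge $P$ to $D$ at $u^*$ and at all non-final worlds. By monotonicity, $\Op^xPx$ still holds at $w$. Sending the non-final worlds to $u^*$ gives a bounded morphism onto the $S5$-model on $F\cup\{u^*\}$. There $\exists x\K Px$ fails, since the old final worlds are unchanged. This contradicts the assumption that $\Op$ is an account.

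Now let $\theta:=\KM^xPx$, and obtain $\delta$ from $\Op^xPx$ by replacing each $\exists x\psi$ with $\TBM^x(\theta\vee\psi)$. Since $\exists x\B Px$ implies $\B\theta$, (\ref{sandwich}) and Lemma \ref{unbundle}(i) show that $\Op^xPx$ is equivalent to
\[\theta\vee(\KM^x\B Px\wedge\neg\theta\wedge\delta).\qedhere\]
\end{proof}

\begin{remark}
Items (i) and (ii) remain true if $\Op^xPx$ is allowed to be any prenex sentence in $P$, with any number of variables. For (i), use Corollary \ref{prenex}. For (ii), the proof above applies, since all the quantifiers are evaluated at the current world.

Some restriction of this kind is needed for (i). The sentence $\exists x\K Px\vee(\exists x\B Px\wedge\B\exists x\neg Px)$ agrees with MS-knowledge on $S5$-models. Take an infinite $D$ with $a\in D$, a final world with $P=D\setminus\{b\}$ for each $b\neq a$, and a root with $P=\emptyset$. The root is unsound and satisfies the sentence. It ceases to do so in the completion, since the diagram $P=D$ is credible. So the sentence is not expressible in $\FS$.
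\end{remark}

\section{Conclusion}

On the models considered here, a new bundled account of mention-some knowledge-wh needs no language beyond that of FS. If it is monotone, MS-true belief suffices, and if it is also introspective, MS-knowledge suffices. Confidence, which appears in \cite{Yang} as one shared theorem among several, marks the exact boundary of the bundles definable with FS.

Several questions remain. We have no analogue of Theorem \ref{preservation} for $\LL(\TBM)$. We do not know whether definability between two arbitrary accounts is decidable. Finally, our proofs use a single final cluster and a constant domain, so weak convergence, increasing domains and several agents each need separate treatment.

\begin{thebibliography}{99}
\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema (2001): \emph{Modal Logic}. Cambridge University Press.
\bibitem{Carter} J.~A.~Carter and D.~Pritchard (2015): Knowledge-how and epistemic luck. \emph{No\^us} 49.
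\bibitem{Cath} Y.~Cath (2015): Revisionary intellectualism and Gettier. \emph{Philosophical Studies} 172.
\bibitem{DY} Y.~Ding and Y.~Yang (2026): A general theory of propositional modal bundled modalities. arXiv:2603.26268.
\bibitem{Fan} J.~Fan (2024): Logics of false belief and radical ignorance. arXiv:2404.07442.
\bibitem{FWD} J.~Fan, Y.~Wang and H.~van Ditmarsch (2015): Contingency and knowing whether. \emph{Review of Symbolic Logic} 8.
\bibitem{Fine} K.~Fine (1978): Model theory for modal logic, Part I: The de re/de dicto distinction. \emph{Journal of Philosophical Logic} 7.
\bibitem{George} B.~R.~George (2013): Knowing-`wh', mention-some readings, and non-reducibility. \emph{Thought} 2.
\bibitem{LPRW} M.~Liu, A.~Padmanabha, R.~Ramanujam and Y.~Wang (2022): Are bundles good deals for FOML? arXiv:2202.01581.
\bibitem{PRW} A.~Padmanabha, R.~Ramanujam and Y.~Wang (2018): Bundled fragments of first-order modal logic: (un)decidability. \emph{FSTTCS 2018}. arXiv:1803.10508.
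\bibitem{Stalnaker} R.~Stalnaker (2006): On logics of knowledge and belief. \emph{Philosophical Studies} 128.
\bibitem{Wang} Y.~Wang (2017): A new modal framework for epistemic logic. \emph{TARK 2017}. arXiv:1707.08764.
\bibitem{Yang} Y.~Yang (2023): Knowledge-wh and false belief sensitivity: a logical study (an extended abstract). \emph{TARK 2023}. arXiv:2307.05073.
\end{thebibliography}

\appendix
\section{Appendix}

We prove Theorems \ref{criteria}, \ref{preservation} and \ref{dichotomy}, and then Proposition \ref{infinite} and Theorem \ref{universal}(iii).

\subsection{The criteria}\label{app-criteria}

A \emph{state} is the modal theory of a point in a propositional model for the letter $p$, on a reflexive and transitive frame with a final cluster. An object $a$ has a state at each world, obtained by reading $p$ as $Pa$. The truth value of $\Op^xPx$ at a world depends only on the set $S$ of states of the objects there. We denote it by $\Op(S)\in\{0,1\}$.

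Every nonempty set $\{s_i\mid i\in I\}$ of states occurs at some world. Choose a pointed model for each $s_i$, and take the product of their frames, ordered coordinatewise. Put $D=I$, and let $P$ hold of $i$ iff $p$ holds at the $i$th coordinate. The product has a final cluster and the projections are bounded morphisms, so $i$ has state $s_i$ at the tuple of distinguished points.

The \emph{attitude} of a state is the one formula among $\B p$, $\B\neg p$ and $\U p$ that it contains. The attitude of an object does not depend on the world. For a set $\A$ of attitudes, let $\att_\A$ be the sentence saying that exactly the attitudes in $\A$ occur. It is expressible in $\LL(\KM)$, since each attitude $A$ is equivalent to $\K A$.

Each of $\K p$, $\K\neg p$, $p\wedge\U p$ and $\neg p\wedge\U p$ belongs to exactly one state. (Between models of $\U p$, agreement on $p$ is a bisimulation.) We call these states $k^+$, $k^-$, $u^+$ and $u^-$, respectively. They are the only states that occur in $S5$-models.

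\begin{lemma}\label{four}
A bundle $\Op$ is confident iff
\begin{equation}\label{flat}
\Op(E\cup\{u^+\})=\Op(E\cup\{u^+,u^-\})=\Op(E\cup\{u^-\})\quad\text{for all }E\subseteq\{k^+,k^-\}.
\end{equation}
In that case $\B\Op^xPx$ is equivalent to a disjunction of sentences $\att_\A$. Moreover, every bundle definable from $\TBMF$ satisfies (\ref{flat}).
\end{lemma}

\begin{proof}
At a final world the set of states is $E\cup V$, with $E\subseteq\{k^+,k^-\}$ and $V\subseteq\{u^+,u^-\}$. The attitudes determine $E$, and whether $V$ is empty. So under (\ref{flat}) they determine the value of $\Op^xPx$ throughout $F$. This gives confidence and the second claim.

Given $E$, take an $S5$-model with one object for each member of $E$ and two further objects $a,b$. Let its four worlds realize the four patterns of $P$ on $a,b$. All three sets in (\ref{flat}) occur in it, so confidence implies (\ref{flat}). In an $S5$-model, every $\FS$-formula is a Boolean combination of atoms and formulas whose value is independent of the world. So if $a$ is assigned to all variables, worlds agreeing on $Pa$ agree on $\FS$. Hence definability from $\TBMF$ also implies (\ref{flat}).
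\end{proof}

\begin{lemma}[Hiding]\label{hiding}
Let $\N$ be a generated submodel of $\M$, with the same domain $D$, and let $D_0\subseteq D$. Let $f$ be a bounded morphism from the frame of $\M$ to that of $\N$, with $vRf(v)$ for all $v$. Suppose that
\begin{itemize}
\item[(1)] $v$ and $f(v)$ always agree on atoms with arguments in $D_0$;
\item[(2)] for every finite $X\subseteq D_0$ and every $d\in D$, some permutation of $D$ fixes $X$ pointwise, sends $d$ into $D_0$, and preserves the predicates at every world of $\N$.
\end{itemize}
Then $v$ and $f(v)$ agree on all $\LL(\KM)$-formulas with parameters in $D_0$. If the set of worlds of $\N$ is $F$, the same holds for $\LL(\TBM)$.
\end{lemma}

\begin{proof}
We use induction on formulas. Atoms are covered by (1), the Boolean cases are immediate, and the case of $\K$ holds because $f$ is a bounded morphism.

If $\exists x\K\phi$ holds at $v$, it holds at $f(v)$ by transitivity. Conversely, suppose it holds at $f(v)$. Truth there depends only on $\N$, so by (2) there is a witness in $D_0$. By the induction hypothesis and the argument for $\K$, it is also a witness at $v$.

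Now let the worlds of $\N$ be the final ones. If $\exists x(\B\phi\wedge\phi)$ holds at $v$, then $\exists x\B\phi$ holds, so $\exists x(\B\phi\wedge\phi)$ holds at the final world $f(v)$. Conversely, a witness at $f(v)$ can be chosen in $D_0$. It is a witness at $v$ by the induction hypothesis and the rigidity of $\B\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criteria}]
\emph{Item (i).} Necessity is in Lemma \ref{four}. Suppose $\Op$ is confident, and let
\[\theta:=\forall x\big((\B Px\to\K Px)\wedge(\B\neg Px\to\K\neg Px)\big).\]
This sentence is true on $F$, and is expressible in $\FS$ by Lemma \ref{unbundle}(ii). Where it holds, all states are among $k^\pm,u^\pm$, so $\Op^xPx\leftrightarrow\B\Op^xPx$ holds by (\ref{flat}). Where it fails, Lemma \ref{unbundle}(i) turns $\Op^xPx$ into an $\FS$-formula $\delta$. So $\Op^xPx$ is equivalent to
\[(\theta\wedge\B\Op^xPx)\vee(\neg\theta\wedge\delta),\]
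and $\B\Op^xPx$ is expressible by Lemma \ref{four}.

\emph{Item (ii).} The sentence $\eta$ is true on $F$, and is expressible in $\LL(\KM)$. So the stated validity implies confidence, and the definition just given works in $\LL(\TBM)$ with $\eta$ in place of $\theta$.

Conversely, let $\Op$ be definable from $\TBM$. It is confident by Proposition \ref{inclusions} and (i). Let $\M,w\vDash\eta$, where $w$ generates $\M$ and all predicates but $P$ are empty. Replace each object by infinitely many clones. Then, for each set $X\subseteq D$ that contains all objects with attitude $\B p$ and none with attitude $\B\neg p$, add to $F$ a world where $P=X$. Neither step changes the set of states at $w$. So neither changes the value of $\eta$, $\Op^xPx$ or $\B\Op^xPx$ there.

Let $D_0$ consist of the objects whose state at $w$ is among $k^\pm,u^\pm$. By construction, every world $v$ agrees on $D_0$ with some final world $f(v)$. Choose $f(v)=v$ for final $v$. Then $f$ is a bounded morphism onto $F$. An object $d\notin D_0$ has attitude $\B p$ or $\B\neg p$, so by $\eta$ infinitely many members of $D_0$ share its attitude. Exchanging $d$ with any of them preserves $P$ on $F$. Thus Lemma \ref{hiding} applies, and $D_0\neq\emptyset$. Assigning all variables values in $D_0$, we see that $\Op^xPx$ has the same value at $w$ and $f(w)$. By confidence, this is the value of $\B\Op^xPx$.

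\emph{Item (iii).} Sufficiency is immediate. Let $\Sigma$ be the set of subformulas of $\B p$, $\B\neg p$ and the $\alpha_i$ occurring in $\Op$. The \emph{type} of a state $s$ is $s\cap\Sigma$, and $\Op(S)$ depends only on the types of the members of $S$. Let $\kappa_s$ be the conjunction of the attitude of $s$ and all formulas $\K\psi\in s\cap\Sigma$. There are finitely many $\kappa_s$, and each is equivalent to $\K\kappa_s$. Suppose $\Op$ is definable from $\KM$.

\emph{Claim. If $t\in S$ and $\kappa_s\in t$, then $\Op(S\cup\{s\})=\Op(S)$.}

Realize $S$ at a world $w$ generating a model $\N$ in which every object has infinitely many clones. Fix an object $e$ with state $t$ at $w$, and a world $u$ in the final cluster $F$ of $\N$. Let $G$ be a propositional model generated by a point with state $s$.

Form $\M$ from the disjoint union of $\N$, $G$ and a new world $r$. Each point of $G$ additionally sees all of $F$, and $r$ sees every world. Let $f$ be the identity on $\N$, send $G$ to $u$, and send $r$ to $w$. Then $\M$ has final cluster $F$, and $f$ is a bounded morphism of frames with $vRf(v)$. For $d\neq e$, let $Pd$ hold at a new world $v$ iff it holds at $f(v)$. Let $Pe$ follow $p$ on $G$, and let it hold at $r$ iff $p\in s$.

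Lemma \ref{hiding} applies with $D_0=D\setminus\{e\}$, since within $\N$ we can exchange $e$ with any of its clones. So $\Op^xPx$ has value $\Op(S)$ at $r$. The objects in $D_0$ realize exactly $S$ at $r$. It therefore suffices to show that the state of $e$ at $r$ has the type of $s$.

Read $p$ as $Pe$. Since $s$ and $t$ have the same attitude, $p$ takes the same set of values on $F$ as on the final cluster of $G$. Relate each point of $G$ to itself, and each world of $F$ to the final points of $G$ with the same value. This is a bisimulation between $G\cup F$ and $G$, so the points of $G$ keep their states.

We now show by induction that $r$ agrees with $s$ on $\Sigma$. Only the case $\K\psi$ needs an argument. If $\K\psi$ holds at $r$, it belongs to $s$, since $r$ sees the root of $G$. If $\K\psi\in s$, then $\psi$ holds throughout $G$. It holds throughout $\N$ because $\kappa_s\in t$, and at $r$ by the induction hypothesis. So $\K\psi$ holds at $r$. This proves the claim.

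Now suppose that the same formulas $\kappa_s$ occur in members of $S$ as in members of $T$. Keeping one state of each type, we may assume that $S$ and $T$ are finite. For each $s\in T$ we have $\kappa_s\in s$, so $\kappa_s$ belongs to some member of $S$. Repeated use of the claim gives $\Op(S)=\Op(S\cup T)$, and symmetrically $\Op(T)=\Op(S\cup T)$. Hence $\Op^xPx$ is equivalent to a Boolean combination of the sentences $\exists x\K\kappa_s(Px)$.

\emph{Decidability.} Propositional $\mathbf{S4.2}$ is decidable and complete for its finite rooted frames, all of which have final clusters. So the set of types of states is computable. Every nonempty set of such types occurs at some world. Condition (i) is the finite test (\ref{flat}). Condition (ii) implies confidence, and for confident $\Op$ the values of $\eta$, $\Op^xPx$ and $\B\Op^xPx$ can be computed from the set of types. Condition (iii) holds iff the values of the sentences $\exists x\,\kappa_s(Px)$ determine that of $\Op^xPx$, which is again a finite test on sets of types.
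\end{proof}

\subsection{The preservation theorem}\label{app-preservation}

\begin{proof}[Proof of Theorem \ref{preservation}]
\emph{Necessity.} Condition (b) holds because $\K\phi$ and $\TBMF^x\phi$ are independent of the world in $S5$-models.

For (a), let $C$ be the set of credible diagrams. A Boolean formula with parameters holds throughout $F$ iff it holds at all sound worlds, iff it holds throughout $C$. We prove the following together, by induction on $\phi\in\FS$, for all parameters $\bar a$.
\begin{itemize}
\item[(I)] At unsound worlds, $\phi(\bar a)$ has the same value in $\M$ and $\M^c$.
\item[(II)] For some Boolean formula $\pi$, which may depend on $\M$ and $\bar a$, the equivalence $\phi(\bar a)\leftrightarrow\pi(\bar a)$ holds at all sound worlds of $\M$ and throughout $C$ in $\M^c$.
\end{itemize}
Together they imply (a). Atoms and Boolean connectives are immediate.

Assume (I) and (II) for $\phi$. By (II), $\B\phi(\bar a)$ has the same value in both models. This is also the value of $\K\phi(\bar a)$ on $C$ and at every sound world, since the successors of a sound world are sound and include $F$. So (II) holds for $\K\phi$, with $\top$ or $\bot$ as $\pi$. At an unsound world of either model, $\K\phi(\bar a)$ holds iff $\B\phi(\bar a)$ holds and $\phi(\bar a)$ holds at all unsound successors. This gives (I) for $\K\phi$.

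For $\TBMF^x\phi$, (I) follows from (I) for $\phi$ and the agreement on $\B\phi$. At sound worlds and on $C$, the formula $\B\phi\to\phi$ holds for every value of $x$. There $\TBMF^x\phi$ says $\exists x\B\phi$, which has one constant value in both models. This gives (II).

\emph{Sufficiency.} Assume (a) and (b). Models form an elementary class of two-sorted first-order structures, and $\FO$ has a standard translation into their language. For models $\M$ and $\N$, write $(w,\bar a)\equiv(v,\bar b)$ if the two sides satisfy the same $\FS$-formulas. Write $\bar a\equiv_B\bar b$ if they satisfy the same formulas $\B\phi$ with $\phi\in\FS$. By compactness, it suffices to show that $\equiv$-related pairs agree on $\chi$.

Passing to elementary extensions, assume that $\M$ and $\N$ are $\omega$-saturated. The following statements then hold, as do their versions with $\M$ and $\N$ exchanged.
\begin{itemize}
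\item[(1)] If $(w,\bar a)\equiv(v,\bar b)$ and $w$ is sound, then $v$ is sound.
\item[(2)] If $(w,\bar a)\equiv(v,\bar b)$ and $wRw'$, then $(w',\bar a)\equiv(v',\bar b)$ for some successor $v'$ of $v$.
\item[(3)] If $(w,\bar a)\equiv(v,\bar b)$ and $w$ is unsound, then for every $a'$ there is $b'$ with $(w,\bar aa')\equiv(v,\bar bb')$.
\item[(4)] If $\bar a\equiv_B\bar b$, then for every $a'$ there is $b'$ with $\bar aa'\equiv_B\bar bb'$.
\end{itemize}
For (1), the sentences $\forall\bar y(\B\pi\to\K\pi)$ are equivalent to $\FS$-sentences by Lemma \ref{unbundle}(ii). For the others, saturation reduces the task to realizing each finite conjunction $\gamma$ from the relevant type. In (2), we transfer $\DK\gamma$. In (3), one of the sentences just mentioned, say $\theta$, fails at $w$ and hence at $v$. It is always believed, so $\neg\TBMF^x(\theta\vee\neg\gamma)$ says $\exists x\gamma$ at both worlds, and we transfer this formula. In (4), $\gamma$ is a Boolean combination of formulas $\B\phi$. So $\exists x\gamma$ is expressible by Lemma \ref{unbundle}(ii), and is equivalent to $\B\exists x\gamma$, which we transfer.

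Now take countable elementary submodels of $\M$ and $\N$ that contain the given worlds and parameters and are closed under witnesses for (2)--(4), in both directions. They are obtained by alternately adding witnesses and applying the L\"owenheim--Skolem theorem, $\omega$ times. Truth of formulas is unchanged. So we may assume that $\M$ and $\N$ are countable and satisfy (1)--(4).

\emph{Claim. If $\bar a\equiv_B\bar b$, there is a bijection $h$ from the credible diagrams of $\M$ to those of $\N$ such that $\M^c,d,\bar a$ and $\N^c,h(d),\bar b$ always satisfy the same $\FO$-formulas.}

By (4), we can extend $\bar a$ and $\bar b$, back and forth, to enumerations $(a_i)$ and $(b_i)$ of the two domains whose corresponding initial segments are $\equiv_B$-related. Repetitions are allowed. For a Boolean formula $\pi$ and a tuple $I$ of indices, $\pi(a_I)$ is then believed in $\M$ iff $\pi(b_I)$ is believed in $\N$. If identity is present, this includes that $a_i=a_j$ iff $b_i=b_j$.

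Let $h(d)$ satisfy $Q(b_I)$ iff $d$ satisfies $Q(a_I)$. This is well defined: if $b_I=b_J$, then $Q(b_I)\leftrightarrow Q(b_J)$ is believed, so $Q(a_I)\leftrightarrow Q(a_J)$ is believed and holds in $d$. The same transfer shows that $h(d)$ is credible, and the symmetric construction is inverse to $h$. Since $h$ is a bijection between the final clusters and the enumerations are onto, induction on $\psi\in\FO$ gives $d\vDash\psi(a_I)$ iff $h(d)\vDash\psi(b_I)$. This proves the claim.

Next, we show by induction on $\psi\in\FO$ that for all $(w,\bar a)\equiv(v,\bar b)$ with $w$ unsound,
\[\M^c,w\vDash\psi(\bar a)\iff\N^c,v\vDash\psi(\bar b).\]
Atoms and Boolean connectives are immediate, and quantifiers are handled by (3). For $\K$, unsound successors are matched by (1) and (2), and credible diagrams are matched by the claim. By (a), such pairs agree on $\chi$ in $\M$ and $\N$.

Finally, let $(w,\bar a)\equiv(v,\bar b)$ with $w$ and $v$ sound. By (a) and the claim, $\M,w\vDash\chi(\bar a)$ iff $\N^c,h(w^c)\vDash\chi(\bar b)$. The diagrams $h(w^c)$ and $v^c$ lie in the final cluster of $\N^c$, and agree on atoms with arguments among $\bar b$. By (b), they agree on $\chi(\bar b)$. Applying (a) to $\N$ completes the proof.
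\end{proof}

\subsection{The dichotomy}\label{app-dichotomy}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
The confident case is Theorem \ref{criteria}(i). Let $\Op$ be non-confident, and put $\LL:=\LL(\TBMF,\Op)$. We may replace $\Op^x\phi$ by $\Op^x\neg\phi$, and we may negate it. So by Lemma \ref{four} we can assume that for some $E\subseteq\{k^+,k^-\}$,
\begin{equation}\label{switch}
\Op(E\cup\{u^-\})=0\qquad\text{and}\qquad\Op(E\cup\{u^+,u^-\})=1.
\end{equation}
Fix a confident formula $\chi$. From now on we use only the finitely many predicates occurring in it.

If identity is available, let $x\sim z$ be $x\approx z$. Otherwise, let it be the conjunction of
\[\forall\bar y\,\forall\bar y'\,\B\big(Q(\bar y,x,\bar y')\leftrightarrow Q(\bar y,z,\bar y')\big)\]
over all predicates $Q$ and argument positions. In both cases $\sim$ is a rigid equivalence relation expressible in $\FS$. Changing one argument at a time, and then using induction on formulas, we see that $\sim$-related assignments satisfy the same formulas on $F$.

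Hence, for $\phi\in\LL$, the formula $x\sim z\wedge\phi\wedge\neg\phi[z/x]$ is false on $F$, and so is confident. It follows that
\begin{equation}\label{class}
\exists x(x\sim z\wedge\phi)
\end{equation}
is expressible in $\LL$, being equivalent to $\phi[z/x]\vee\exists x(x\sim z\wedge\phi\wedge\neg\phi[z/x])$. The formula
\begin{equation}\label{decided}
\exists x(\phi\wedge\neg\U\phi)
\end{equation}
is expressible too, since its matrix agrees with $\B\phi$ on $F$.

Take fresh variables $z_1,z_2,z_3,\bar y$. Consider the following finitely many \emph{guards}, all rigid and expressible in $\FS$:
\begin{itemize}
\item[(G1)] $\forall x(x\sim z_1\vee x\sim z_2\vee x\sim z_3)$;
\item[(G2)] $\bigwedge_Q\forall\bar x\,\neg\U Q(\bar x)$;
\item[(G3)] $\U Q(\bar y)\wedge\bigwedge_{i<j}z_i\not\sim z_j$, one for each predicate $Q$.
\end{itemize}
Every model satisfies some guard for some values of these variables.

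For each guard $\gamma$ we construct $\chi_\gamma\in\LL$ such that $\gamma\to(\chi\leftrightarrow\chi_\gamma)$ is valid. Since $\gamma$ is rigid and its free variables are fresh, equivalence under $\gamma$ is preserved by $\K$ and by the quantifiers of $\chi$. Working from the inside out, it is therefore enough to express $\exists x\phi$ under $\gamma$, for $\phi\in\LL$.

Under (G1), it is a disjunction of three formulas (\ref{class}). Under (G2), all final worlds agree on atoms and hence on all formulas. So nothing is undecided, and (\ref{decided}) will do.

Under (G3), for $q\in\{Q(\bar y),\neg Q(\bar y)\}$, define $\psi_q(x)\in\LL$ by the following rigid, mutually exclusive cases:
\[
\psi_q:=\begin{cases}
\top&\text{if }x\sim z_2\text{ and }k^+\in E,\\
\bot&\text{if }x\sim z_3\text{ and }k^-\in E,\\
\phi&\text{if }\U\phi\text{ and }x\not\sim z_i\text{ for }i=1,2,3,\\
\neg q&\text{otherwise.}
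\end{cases}
\]
Consider a world where $q$ holds, and compute states by reading $p$ as $\psi_q$. The first two cases contribute exactly $E$. The last contributes $u^-$, and it does occur, for $x=z_1$. An object in the third case contributes $u^+$ if $\phi$ holds of it, and $u^-$ otherwise. By (\ref{switch}), $\Op^x\psi_q$ therefore says that $\phi$ is true and undecided for some $x$ outside the classes of the $z_i$. So under (G3), $\exists x\phi$ is equivalent to
\[\exists x(\phi\wedge\neg\U\phi)\ \vee\ \bigvee_{i=1}^3\exists x(x\sim z_i\wedge\phi)\ \vee\ \bigvee_q\big(q\wedge\Op^x\psi_q\big).\]

It remains to remove the auxiliary variables. The formula $\chi$ is equivalent to $\bigvee_\gamma\exists\bar z\,\exists\bar y\,(\gamma\wedge\chi_\gamma)$. Each $\gamma\wedge\chi_\gamma$ is equivalent to $\gamma\wedge\chi$, and so is confident. Thus Lemma \ref{unbundle}(ii) eliminates these quantifiers one at a time.
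\end{proof}

\subsection{The accounts}\label{app-accounts}

\begin{proof}[Proof of Proposition \ref{infinite}]
Let $\lambda_1:=\DK\neg p$ and $\lambda_{n+1}:=\DK(\neg p\wedge\DK(p\wedge\lambda_n))$, and put
\[\Op_n^x\phi:=\exists x\K\phi\wedge\forall x\,\neg(\B\phi\wedge\lambda_n(\phi)).\]
Each $\Op_n$ is an account, since $\B p\wedge\lambda_n$ is unsatisfiable in $S5$-models.

Fix $n<m$, and consider the linear order $w_1<\dots<w_{2n}$. Satisfying $\B p\wedge\lambda_m$ on a linear order takes at least $2m$ worlds, so $\Op_m$ coincides with $\KM$ on this frame. Take an infinite domain with a distinguished object $b$. Let $Pb$ hold exactly at the worlds of even index, and let $P$ hold of all other objects everywhere.

By Lemma \ref{hiding}, with $D_0=D\setminus\{b\}$ and $f$ constantly $w_{2n}$, the worlds $w_1$ and $w_{2n}$ agree on all $\LL(\Op_m)$-formulas with parameters in $D_0$. But $\Op_n^xPx$ fails at $w_1$ and holds at $w_{2n}$. So $\Op_n$ is not definable from $\Op_m$.
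\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}(iii)]
Let $\Op$ be a monotone and introspective account. Write $s\sqsubseteq t$ if some pointed frame has valuations $V\subseteq V'$ of $p$ giving the states $s$ and $t$. The product construction of Appendix \ref{app-criteria} and monotonicity give:
\begin{equation}\label{mono}
\text{if }s_i\sqsubseteq t_i\text{ for all }i\in I,\text{ then }\Op(\{s_i\mid i\in I\})\leq\Op(\{t_i\mid i\in I\}).
\end{equation}

Consider the frame with a point $r_0$, below a point $r_1$, below a two-point final cluster. Make $p$ true at $r_0$ and false at $r_1$, and choose its values on the final cluster so as to obtain a given attitude $A$. Let $n_A$ and $m_A$ be the resulting states of $r_0$ and $r_1$. The frame is the same for all $A$, so introspection gives
\begin{equation}\label{intro}
\Op(\{n_A\mid A\in\A\})\leq\Op(\{m_A\mid A\in\A\})\quad\text{for every nonempty }\A.
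\end{equation}

We need two facts. In proving them we start from a generated pointed model and put a copy of its root strictly below it. This keeps the state and makes the root non-final.

First, $m_A\sqsubseteq t$ for every state $t$ with attitude $A$. Indeed, making $p$ false at all non-final points gives the state $m_A$.

Second, $s\sqsubseteq n_A$ for every state $s\neq k^+$ with attitude $A$. If $A$ is $\U p$, make $p$ true at the root, which gives $u^+=n_A$. If $A$ is $\B\neg p$, make $p$ true at all non-final points. This gives $n_A$, because $r_1$ has state $k^-$ in this case. If $A$ is $\B p$, the original model has a point $v$ where $p$ is false. Add a copy $v'$ of $v$ which sees itself and the successors of $v$, and which is seen only by itself and the new root. The state of the root is still $s$. Now make $p$ true everywhere except at $v'$. All original points get state $k^+$, so the root gets state $n_A$.

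Let $S$ be a set of states with $k^+\notin S$, and let $\A$ be its set of attitudes. By the two facts, (\ref{mono}) and (\ref{intro}),
\[\Op(S)\leq\Op(\{n_A\mid A\in\A\})\leq\Op(\{m_A\mid A\in\A\})\leq\Op(S).\]
So $\Op(S)$ depends only on $\A$ when $k^+\notin S$. When $k^+\in S$, we have $\Op(S)=1$ by (\ref{sandwich}). Hence $\Op^xPx$ is equivalent to the disjunction of $\KM^xPx$ and some of the sentences $\att_\A$, and is expressible in $\LL(\KM)$.
\end{proof}

\end{document}
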